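# The Width Threshold for Circuit Finding in Artificial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding a smallest sufficient circuit in a neural network is known to be NP-hard and to admit no approximation scheme. The known proofs use layers that grow with the instance. We remove this requirement and determine the best approximation ratio at every fixed width, for ReLU networks with one output. The local problem is solvable in polynomial time when hidden layers have at most two neurons. At each width $w\ge3$ it is NP-hard to approximate within $w-\varepsilon$, and the same holds for the global problem at each $w\ge2$. These bounds hold with one input and a fixed finite set of weights. They are optimal, because returning the whole network has ratio $w$. If only the hidden layers are narrow, the local problem is NP-hard to approximate within $N^{1-\varepsilon}$ at hidden width three, where $N$ counts neurons. The global problem is then $\Sigma_2^p$-hard to approximate within $w-\varepsilon$, which is optimal for algorithms with an NP oracle. We also decide fixed-parameter tractability for every combination of the fourteen parameters of Adolfi, Vilas, and Wareham (2024).

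**Keywords:** circuit finding; interpretability; narrow neural networks; hardness of approximation; parameterized complexity; convexity.

> *…narrow is the way […] and few there be that find it.*
> Matthew 7:14

## Introduction

A common first step in explaining a neural network is to isolate a small set of neurons that reproduces its behavior. Adolfi, Vilas, and Wareham (2024) formalized this step as two problems: Minimum Locally Sufficient Circuit (MLSC) and Minimum Globally Sufficient Circuit (MGSC). They proved both NP-hard, W[1]-hard, and without a polynomial-time approximation scheme. They also suggested that restrictions on the architecture might restore tractability.

Width is an obvious candidate. Their reductions place an entire graph inside a few layers, whereas a narrow network offers only a handful of choices per layer. We show that narrowness helps the local problem up to width two and the global problem only at width one. At any larger fixed width, no efficient algorithm has a better approximation ratio than the one that deletes nothing, unless P = NP.

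**Overview.** We review **[§1] Narrow Networks and Earlier Work**, give a **[§2] Formalization** of the queries, and collect the **[§3] Tools for the Complexity Analyses**. The **[§4] Complexity-Theoretic Results** follow with full proofs, and a **[§5] Discussion** describes their scope.

## §1 Narrow Networks and Earlier Work

**I. Hardness of circuit finding.** Barceló, Monet, Pérez, and Subercaseaux (2020) studied the complexity of explanations made of input features. Adolfi et al. (2024) turned to internal neurons. Their sequel (2025) treats many more queries and proves the global problem $\Sigma_2^p$-complete. These two papers are the closest to ours. Hadad, Katz, and Bassan (2026) search for minimum circuits with the help of a verifier, which motivates our study of algorithms with an NP oracle. To our knowledge, neither problem was previously proved hard at any fixed width.

**II. Narrow networks.** Bournez, Cohen, Cohen, and Wurm (2026) prove hardness of verification and counting problems for narrow ReLU networks. There the search is over the inputs of an intact network. In circuit finding, a candidate solution may delete any part of the machinery that is meant to check it. Our main construction detects every deletion that disturbs the intended computation, using one extra neuron per layer.

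**III. Borrowed ideas.** Encoding PARTITION by folds goes back to Hopcroft, Joseph, and Whitesides (1985). Folding with ReLU units is standard (e.g., Telgarsky, 2016), as is de Bruijn wiring. Lifting points to a parabola, so that a tangent line tests equality, is classical in computational geometry (Edelsbrunner & Seidel, 1986). Dynamic programming over extreme points has been used for switched linear systems (Wu & He, 2020). We show that it remains valid across ReLU layers when neurons may be deleted.

## §2 Formalization

### §2.1 Network architecture

**Definition 1** (Multi-layer perceptron). An *MLP* $\mathcal M$ has layers $0,\dots,L$ and $N$ neurons in total. Layer $0$ holds the input $\xi$. Every other neuron has a *pre-activation*, which is an affine function of the preceding layer with rational coefficients. Hidden neurons apply $\mathrm{relu}(z)=\max(0,z)$. The single output neuron applies $\mathrm{step}(z)$, which is $1$ if $z\ge0$ and $0$ otherwise.

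The *width* is the size of the largest layer. The *hidden width* ignores the input and output layers. The MLP has *small weights* if all weights and biases are multiples of $1/4$ in $[-4,4]$. In our constructions, coefficients that are not mentioned are zero.

**Definition 2** (Circuit). A subset of neurons is evaluated by *deleting* all other neurons, that is, by fixing their values to zero. A *circuit* is a subset that meets every layer.

The last condition says that the circuit connects input to output. All our lower bounds on circuit size are proved for arbitrary subsets, so the hardness theorems also hold without it.

### §2.2 Interpretability queries

**Problem 1.** MLSC
*Input:* An MLP $\mathcal M$ and a Boolean input $\xi$.
*Output:* A smallest circuit that agrees with $\mathcal M$ on $\xi$.

**Problem 2.** MGSC
*Input:* An MLP $\mathcal M$.
*Output:* A smallest circuit that agrees with $\mathcal M$ on every Boolean input.

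A subset with the required agreement is *sufficient*, and $\mathrm{opt}$ denotes the size of a smallest sufficient circuit. The decision versions ask whether $\mathrm{opt}\le k$.

## §3 Tools for the Complexity Analyses

**Definition 3** (Approximation). A *$\rho$-approximation* returns a sufficient circuit of size at most $\rho\cdot\mathrm{opt}$. A problem is *NP-hard to approximate within $\rho$* if it is NP-hard to distinguish $\mathrm{opt}\le k$ from $\mathrm{opt}>\rho k$. The definition for $\Sigma_2^p$ is analogous.

At width $w$, returning the whole network is a $w$-approximation, since every circuit meets every layer.

**Problems of known complexity.** We reduce from two problems, with numbers written in binary.

**Problem 3.** PARTITION (NP-complete; Garey & Johnson, 1979)
*Input:* Positive integers $a_1,\dots,a_n$.
*Output:* YES if some signed sum $\sum_i\pm a_i$ is zero. Otherwise, NO.

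**Problem 4.** GENERALIZED SUBSET SUM ($\Sigma_2^p$-complete; Berman et al., 2002; see Schaefer & Umans, 2002)
*Input:* Integer vectors $a\in\mathbb Z^n$, $b\in\mathbb Z^k$ and an integer $T$.
*Output:* YES if there is $\sigma\in\{0,1\}^n$ such that $a\cdot\sigma+b\cdot\tau\ne T$ for all $\tau\in\{0,1\}^k$. Otherwise, NO.

In Problem 4 we may take $a,b\ge0$, by complementing variables and adjusting $T$.

We normalize PARTITION as follows. Double all numbers, and let $S$ be their new sum. Choose the least $j$ with $2^j>2S$ and append two copies of $(2^j-S)/2$. These copies take opposite signs in every zero sum, so the answer is unchanged. Now divide by $2^m$, where $m=j+3$. An instance becomes a list $\alpha_1,\dots,\alpha_n$ of positive multiples of $2^{-m}$ with
$$\alpha_1+\dots+\alpha_n=1/8 .$$

### §3.1 A folding program

Consider programs that act on one real register $x$ through two kinds of step:

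- An *affine step* $(\lambda,\beta)$ replaces $x$ by $\lambda x+\beta$.
- An *optional fold* either leaves $x$ unchanged or replaces it by $x-2\,\mathrm{relu}(x-1)$.

A *run* chooses which folds to take. Write $y=x-1$. Taking a fold sends $y$ to $-|y|$, and the step $(-1,2)$ sends $y$ to $-y$.

A *sign block* is the sequence: optional fold, $(-1,2)$, optional fold, $(-1,2)$. It sends $y$ to $y$ if neither fold is taken, to $-|y|$ if only the first is taken, and to $|y|$ if the second is taken.

An *addition block* for the binary number $\alpha=0.b_1\dots b_m$ consists of $(2,b_1),\dots,(2,b_m)$ followed by $m$ copies of $(1/2,0)$. It adds $\alpha$ to $x$.

For $i=1,\dots,n$, the program $\Pi$ performs the addition block for $\alpha_i$ and then a sign block. Let the *scale* $s$ be the product of the numbers $|\lambda|$ used so far. It equals $1$ outside addition blocks. Induction on $i$ gives three facts about runs that start at $x=1$:

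- The possible final values of $y$ are exactly the signed sums $\sum_i\pm\alpha_i$.
- Taking every fold ends at $y=1/8$.
- Throughout the run, $7/8\le x/s\le 9/8$.

### §3.2 Detecting deletions

We implement $\Pi$ so that skipping a fold means deleting a neuron. A second register $h$ places the state on the parabola $h=5s^2-x^2$. Any departure from the program moves the state strictly below the parabola, and it can never return.

**Lemma 1** (Key network). From a PARTITION instance one can construct in polynomial time a stack $\mathcal K$ of ReLU layers with width three and small weights. Its first layer has two neurons $(x,h)$, its last layer has one neuron $g$, and the following hold.

(a) For a YES instance, some subset meeting every layer of $\mathcal K$ maps $(1,4)$ to $g=1$.

(b) For a NO instance, every subset gives $g=0$ whenever the first layer has values in $\{0,1\}\times\{0,4\}$.

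(c) For every instance, the whole of $\mathcal K$ maps $(1,5)$ to $g\ge1$.

*Proof.* Implement each affine step of $\Pi$ by one layer,
$$x'=\mathrm{relu}(\lambda x+\beta),\qquad h'=\mathrm{relu}(\lambda^2h-2\lambda\beta x-\beta^2).$$
Implement each optional fold by two layers. The first copies $x$ and $h$ and has a third neuron $c=\mathrm{relu}(x-1)$. The second computes
$$x'=\mathrm{relu}(x-2c),\qquad h'=\mathrm{relu}(h+4c).$$
After the last step, put $g_0=\mathrm{relu}(h/2+x-2)$. If $g_0$ lies $\ell$ layers after the first layer, append $2\ell$ layers $g_{j+1}=\mathrm{relu}(2g_j-1)$ and let $g=g_{2\ell}$. All weights are small.

Define the *slack*
$$\Delta=5s^2-x^2-h .$$
Let $(x^*,h^*)$ be the *ideal result* of a step: the displayed formulas without the outer ReLUs and with no deletion in that step, except possibly that of $c$. Thus $x^*$ is a legal successor of $x$ in $\Pi$.

Expanding the square shows that the ideal result of an affine step has slack $\lambda^2\Delta$. In a fold we have $c\in\{0,x-1\}$, so $(x-2c)^2=x^2-4c$ and the ideal result has slack $\Delta$. At the end $s=1$, and the pre-activation of $g_0$ is
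$$1-\tfrac12\big((x-1)^2+\Delta\big). \tag{1}$$

For (a), take a run ending at $x=1$ and delete exactly the neurons $c$ of its skipped folds. Since $7/8\le x/s\le9/8$, both $x$ and $h=5s^2-x^2$ stay positive. Every step is therefore ideal and $\Delta=0$ throughout. By (1), $g_0=1$, so $g=1$.

For (c), the same argument applies with all folds taken and $\Delta=-s^2$. The run ends at $x=9/8$, so (1) exceeds $1$ and $g\ge1$.

For (b), fix any subset. We first bound $x$. Deletions and folds do not increase it. The step $(-1,2)$ returns at most $2$, because $x\ge0$. All addition blocks together increase $x/s$ by at most $1/8$. Hence $0\le x\le 17s/8$, and in particular
$$x^2<5s^2 \tag{2}$$
after every step.

We claim that a step from a state with $\Delta\ge0$ leads to a state with $\Delta'\ge0$, and that $\Delta'=0$ implies both $\Delta=0$ and $x'=x^*$. Whatever is deleted, the actual result satisfies
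$$0\le x'\le\max(x^*,0),\qquad 0\le h'\le\max(h^*,0).$$
If $h'=0$, then $\Delta'>0$ by (2). Otherwise $h'\le h^*$ and $x'^2\le (x^*)^2$. Then $\Delta'$ is at least the ideal slack, which is a positive multiple of $\Delta$. So $\Delta'=0$ forces $\Delta=0$ and $x'=|x^*|$. Together with $x'\le\max(x^*,0)$, this gives $x'=x^*$ and proves the claim.

Initially $\Delta\ge0$, with equality only at $(1,4)$. By the claim and (1), $g_0\le1$. If $g_0=1$, then the final state has $x=1$ and $\Delta=0$. Applying the claim backwards, the values of $x$ form a run of $\Pi$ from $1$ to $1$. No such run exists for a NO instance, so $g_0<1$.

The first layer has integer values and the weights are small, so $g_0$ is a multiple of $4^{-\ell}$. Therefore $g_j\le\max(0,1-2^j4^{-\ell})$, and $g=0$. ■

### §3.3 Turning a signal into a size gap

A *tail* has $D$ layers of $w\ge2$ neurons, indexed modulo $w$. Each neuron of its first layer copies a preceding *source* neuron. In later layers, neuron $j$ reads the values $v,v'$ of neurons $2j$ and $2j+1$ of the preceding layer. It computes $\mathrm{relu}(v+v'-1)$ in an *AND tail* and $\mathrm{relu}((v+v')/2)$ in a *mean tail*.

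The *result* is neuron $0$ of the last layer. The *spine* consists of neuron $0$ of every layer. The *body* consists of the first $D-\lceil\log_2w\rceil$ layers.

**Lemma 2** (Tails). Let the source have value $t\ge0$.

(a) In an AND tail, the result is at least $1$ if $t\ge1$ and the whole tail is kept, or if $t\ge D$ and only the spine is kept. The result is $0$ if $t=0$. If $t\le1$ and the result is at least $1$, then the whole body is kept.

(b) In a mean tail, the result is $\gamma t$, where $\gamma\in[0,1]$ depends only on the subset kept. The whole tail has $\gamma=1$ and the spine has $\gamma>0$. If $\gamma=1$, then the whole body is kept.

*Proof.* The ancestors of the result $j$ layers back have indices $0,\dots,2^j-1$ modulo $w$. So every neuron of the body is an ancestor.

In an AND tail, two parents of value at least $1$ give a child of value at least $1$. The spine alone loses $1$ per layer, and a zero source makes every value zero. If $t\le1$, all values are at most $1$, and a value of $1$ requires both parents to equal $1$.

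In a mean tail, $\gamma$ is the probability that a uniformly random backward walk from the result to the first layer meets no deleted neuron. The assertions in (b) follow. ■

**The gap calculation.** Three of our reductions end in the same way. The network consists of a tail and at most $I+\lceil\log_2D\rceil$ other neurons, where $I$ is independent of $D$. For YES instances, some sufficient circuit keeps only the spine of the tail. For NO instances, every sufficient subset keeps the body. The two cases give
$$\mathrm{opt}\le D+I+\lceil\log_2D\rceil\qquad\text{and}\qquad \mathrm{opt}\ge w\,(D-\lceil\log_2w\rceil). \tag{3}$$
Take $D=\kappa I$ for a large constant $\kappa=\kappa(w,\varepsilon)$. The ratio of the bounds in (3) then exceeds $w-\varepsilon$.

## §4 Complexity-Theoretic Results

Table 1 summarizes the approximation results. Throughout, $w$ and $0<\varepsilon<1$ are fixed.

| Problem | Restriction | $w=1$ | $w=2$ | $w\ge3$ |
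|---|---|---|---|---|
| MLSC | width $w$ | exact | exact | $w$ |
| MLSC | hidden width $w$ | exact | exact | worse than $N^{1-\varepsilon}$ |
| MGSC | width $w$ | exact | $2$ | $w$ |
| MGSC, with an NP oracle | hidden width $w$ | exact | $2$ | $w$ |

Table 1: Best ratios achievable in polynomial time. The lower bounds assume $\mathrm P\ne\mathrm{NP}$ in the first three rows and $\mathrm P^{\mathrm{NP}}\ne\Sigma_2^p$ in the last.

### §4.1 Intractability at bounded width

**Theorem 1.** For every $w\ge3$, MLSC is NP-hard to approximate within $w-\varepsilon$ on MLPs of width $w$ with one input and small weights.

**Theorem 2.** For every $w\ge2$, MGSC is NP-hard to approximate within $w-\varepsilon$ on MLPs of width $w$ with one input and small weights.

At fixed width there are at most $2^w$ Boolean inputs. Both decision problems thus lie in NP, and they are NP-complete at these widths.

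*Proof of Theorem 1.* The query input is $\xi=1$. Feed it to the key network by setting $x=\mathrm{relu}(\xi)$ and $h=\mathrm{relu}(4\xi)$. Double $g$ in each of $\lceil\log_2D\rceil$ further layers, and add $1$ in one more layer. This last neuron, with value $t$, is the source of an AND tail. The output is $\mathrm{step}(\text{result}-1)$.

In the whole network $t\ge1$, so $\mathcal M(1)=1$. For a YES instance, Lemma 1(a) achieves $g=1$. Then $t\ge D$, and the spine suffices. For a NO instance, Lemma 1(b) gives $g=0$, and hence $t\le1$, for every subset. By Lemma 2(a), every sufficient subset keeps the body. Now apply (3). ■

The global problem needs no register $h$. A circuit that must distinguish two inputs cannot afford to erase $x$.

*Proof of Theorem 2.* Let $\eta=2^{-m-1}$. Halve the input $m+1$ times and set $x=\mathrm{relu}(1-\eta\xi)$. Implement $\Pi$ as in Lemma 1, omitting all neurons $h$ and $g_j$. These layers have width at most two. The neuron $\mathrm{relu}(4x-4)=\mathrm{relu}(4y)$ is the source of a mean tail, whose result we call $z$. The last hidden layer and the output are
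$$p=\mathrm{relu}(z),\qquad q=\mathrm{relu}(z-1/4),\qquad \mathrm{step}(2q-p).$$
When these three neurons are kept, the output is $1$ exactly if $z=0$ or $z\ge1/2$.

First consider a subset that deletes nothing before the source except some neurons $c$. Use superscripts $0$ and $1$ for the two inputs. After the first addition, $y^\xi=\alpha_1-\eta\xi\in(0,\alpha_1]$. The bound $7/8\le x/s\le9/8$ holds throughout on both inputs, so no ReLU clips $x$, and both inputs follow $\Pi$ with the same folds taken.

Between blocks, $y^0$ is a multiple of $2\eta$ and
$$|y^1-y^0|=\eta . \tag{4}$$
Indeed, two such numbers never have strictly opposite signs. Each of the maps $y$, $|y|$ and $-|y|$ therefore preserves their distance, as does addition.

In the whole network, $z=1/2-4\eta\xi$. So $\mathcal M(0)=1$ and $\mathcal M(1)=0$.

For a YES instance, choose folds that end at $y^0=0$. We may let the last sign block compute $|y|$, so that $y^1=\eta$ by (4). Keep only the spine of the tail. Then $z^0=0$ and $0<z^1<1/2$, so the circuit is sufficient.

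For a NO instance, take any sufficient subset. It computes a nonconstant function, so it keeps every neuron that is alone in its layer. It also keeps the copy of $x$ beside each neuron $c$, since otherwise the next value is $\mathrm{relu}(-2c)=0$ on both inputs. Thus (4) applies. The final $y^0$ is a nonzero signed sum, so $y^0$ and $y^1$ have the same sign.

Output $0$ on input $1$ requires that $p$ is kept and $z^1>0$. Hence $\gamma>0$ and $y^0>0$, which gives
$$0<z^0=4\gamma y^0\le\gamma/2 .$$
Output $1$ on input $0$ now requires $z^0\ge1/2$. So $\gamma=1$, and the body is kept. Apply (3). ■

**Exponential time.** With unrestricted rational weights, the same reductions bound the running time in terms of $N$. The Exponential Time Hypothesis (ETH) excludes algorithms for PARTITION on $n$ numbers that take time $2^{o(n)}$ times a polynomial in the input length. This follows from the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001) and the textbook reduction from 3-SAT, which uses a constant number of integers per variable and clause.

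**Corollary 1.** Assume ETH and allow arbitrary rational weights. At the widths of Theorems 1 and 2, respectively, neither problem has a $(w-\varepsilon)$-approximation running in time $2^{o(N)}$ times a polynomial in the input length.

*Proof.* Replace each addition block by the single affine step $(1,\alpha_i)$, and the initial halving chain by one weight $\eta$. In Lemma 1, $x$ is now always a multiple of $2^{-m}$ and $h$ a multiple of $4^{-m}$. So $g_0$ is a multiple of $1/Q$, where $Q=2\cdot4^m$. Replace $g_1,\dots,g_{2\ell}$ by the single neuron $g=\mathrm{relu}(1+Q(g_0-1))$. The proofs are otherwise unchanged, and now $I$, $D$ and $N$ are $O(n)$. ■

### §4.2 Tractability below width three

The width in Theorem 1 cannot be lowered, even with many inputs and large weights.

**Theorem 3.** MLSC is solvable in polynomial time on MLPs of hidden width at most two.

Fix the network and its input. For $i\ge1$, consider all ways to keep a nonempty set in each of layers $0,\dots,i-1$, using at most $j$ neurons in total. Let $Z(i,j)$ be the set of resulting pre-activation vectors of layer $i$, and let $V(i,j)$ be the vertex set of its convex hull.

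For a nonempty set $S$ of neurons in layer $i$, write
$$\Phi_S(z)=b+\sum_{k\in S}\mathrm{relu}(z_k)\,W_k .$$
Here $b$ is the bias vector of layer $i+1$, and $W_k$ is the vector of weights leaving neuron $k$. Then $Z(i+1,j)=\bigcup_S\Phi_S(Z(i,j-|S|))$. Although $\Phi_S$ is not affine, only vertices need to be carried forward.

**Lemma 3.** At any width,
$$\mathrm{conv}\,Z(i+1,j)=\mathrm{conv}\bigcup_{S\ne\emptyset}\Phi_S\big(V(i,j-|S|)\big).$$

*Proof.* The right side is contained in the left, which we may assume is nonempty. It suffices to show that every linear functional $\mu$ has the same maximum on both sides. Choose $S$ and $z\in Z(i,j-|S|)$ to maximize $\mu\cdot\Phi_S(z)$, with $|S|$ as small as possible.

Suppose $|S|\ge2$. Then $\mu\cdot W_k>0$ for every $k\in S$. Otherwise we could delete $k$ without lowering the objective or exceeding the budget. Hence $\mu\cdot\Phi_S$ is a convex function.

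If $|S|=1$, then $\mu\cdot\Phi_S$ is a nondecreasing or nonincreasing function of one coordinate. In both cases its maximum over $Z(i,j-|S|)$ is attained at a point of $V(i,j-|S|)$. ■

*Proof of Theorem 3.* We compute $V(i,j)$ for all $i\le L$ and $j\le N$, storing with each vertex a choice of neurons that produces it. All points may be regarded as lying in the plane.

Suppose there are $d$ inputs, and put $v_k=\xi_kW_k$. Then $Z(1,j)$ consists of the points $b+\sum_{k\in S}v_k$ with $1\le|S|\le j$. To maximize $\mu$ over this set, sort the numbers $\mu\cdot v_k$. Take the largest, followed by further positive ones in decreasing order, up to $j$ in total.

This choice depends only on the signs of the numbers $\mu\cdot v_k$ and $\mu\cdot(v_k-v_l)$. These signs are constant on each of $O(d^2)$ open sectors of the plane. Every vertex is the unique maximizer for a nonempty open set of functionals. Trying one rational $\mu$ in each sector therefore finds $V(1,j)$, which has size $O(d^2)$.

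For later layers, use Lemma 3 and compute planar convex hulls. When $|S|=1$, the image of $\Phi_S$ lies on a line and contributes at most two vertices. There are at most two such sets, and at most one set with $|S|=2$. Hence
$$|V(i+1,j)|\le|V(i,j-2)|+4 .$$
Every vertex set thus has size $O(d^2+L)$. Each vertex is an actual pre-activation vector of a subnetwork, so its bit length is polynomial.

Finally, layer $L$ has one neuron. If $\mathcal M(\xi)=1$, a sufficient circuit of size at most $j+1$ exists exactly when $V(L,j)$ contains a nonnegative number. If $\mathcal M(\xi)=0$, one exists exactly when $V(L,j)$ contains a negative number. Return the stored choice for the least such $j$, together with the output neuron. ■

### §4.3 Parameterized intractability

Adolfi et al. (2024, Table 1) list seven model parameters: depth $\hat L$, width $\hat L_w$, size $\hat U$, numbers of inputs and outputs $\hat U_I,\hat U_O$, and largest weight and bias $\hat W,\hat B$. Seven lower-case counterparts bound the requested circuit, among them its depth $\hat l$ and size $\hat u$. Let $\mathcal D=\{\hat L,\hat l,\hat u\}$.

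**Theorem 4.** Let $\mathcal P$ be any set of these fourteen parameters. The decision versions of $\mathcal P$-MLSC and $\mathcal P$-MGSC are

(i) fixed-parameter tractable if $\hat U\in\mathcal P$, or if $\hat L_w\in\mathcal P$ and $\mathcal P\cap\mathcal D\ne\emptyset$;

(ii) NP-hard for constant parameter values if $\hat U\notin\mathcal P$ and $\mathcal P\cap\mathcal D=\emptyset$;

(iii) W[1]-hard if $\hat U,\hat L_w\notin\mathcal P$.

These cases cover every $\mathcal P$. Case (ii) is the new ingredient.

*Proof.* (i) Circuits meet every layer, so we may reject if a bound in $\mathcal D$ is too small for the number of layers. Otherwise the parameters bound $N$, and we try all subsets on all relevant inputs.

(ii) Use Theorems 1 and 2 with $w=3$. Set every circuit bound other than size to the corresponding model value. All parameters outside $\mathcal D\cup\{\hat U\}$ are then constant.

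(iii) This is the reduction from $k$-CLIQUE of Adolfi et al. (2024). Its network has one input, one neuron per vertex, one neuron per edge, and one output. It has four layers, and every parameter except $\hat U$ and $\hat L_w$ is bounded by a function of $k$. ■

The parameter set printed for Theorems 3 and 4 of that paper contains both $\hat L_w$ and $\hat u$, so it falls under case (i). Their reduction bounds depth rather than width. We therefore read $\hat L_w$ there as a misprint for $\hat L$.

### §4.4 Intractability of approximation with many inputs

We now bound only the hidden width. The local problem passes from exact solvability at two neurons per hidden layer to nearly linear inapproximability at three. The global problem becomes hard even with an NP oracle.

**Theorem 5.** For MLSC on MLPs of hidden width three with small weights, it is NP-hard to distinguish $\mathrm{opt}\le N^\varepsilon$ from $\mathrm{opt}\ge N-N^\varepsilon$. Consequently, for every $\varepsilon>0$, the problem is NP-hard to approximate within $N^{1-\varepsilon}$.

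**Theorem 6.** For every $w\ge2$, MGSC is $\Sigma_2^p$-hard to approximate within $w-\varepsilon$ on MLPs of hidden width $w$. For every $w\ge1$, it has a polynomial-time $w$-approximation with an NP oracle on these MLPs.

*Proof of Theorem 5.* Take $d=2^j\ge2$ inputs, all equal to $1$. A chain of single neurons sums them, halves the sum $j$ times, and then applies $f\mapsto\mathrm{relu}(2f-1)$ a further $j$ times. Its final value $e$ is $1$ if all inputs and the whole chain are kept, and $0$ otherwise.

Start the key network with $x=\mathrm{relu}(1)$ and $h=\mathrm{relu}(e+4)$. The output is $\mathrm{step}(g-1)$. By Lemma 1(c), the whole network outputs $1$.

There are $P=|\mathcal K|+O(j)$ non-input neurons. Choose $d$, polynomial in $|\mathcal K|$, so that $P+1\le d^\varepsilon$ and $P+1<d$.

For a YES instance, keep one input, the chain, the subset from Lemma 1(a), and the output. This gives $\mathrm{opt}\le P+1\le N^\varepsilon$. For a NO instance, Lemma 1(b) shows that output $1$ requires $e=1$. This gives $\mathrm{opt}\ge d=N-P\ge N-N^\varepsilon$. The last assertion follows by using $\varepsilon/2$ in place of $\varepsilon$ and taking $d$ large enough. ■

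*Proof of Theorem 6.* For the algorithm, use the oracle to find the inputs on which $\mathcal M$ depends. Delete the other inputs, retaining one if none remains, and keep everything else. The result is sufficient. Every sufficient circuit contains all inputs on which $\mathcal M$ depends and meets every layer, so the ratio is at most $w$.

For hardness, take an instance $(a,b,T)$ of Problem 4 with $a,b\ge0$. Put
$$H=1+|T|+\textstyle\sum_ia_i+\sum_jb_j,\qquad \theta=4Hk+H .$$
Use $2k+1$ Boolean inputs and pad $b$ with zeros. With $|\xi|$ the number of ones in $\xi$, define
$$F(\sigma,\xi)=4H(|\xi|-k)+a\cdot\sigma+b\cdot\xi-T .$$
For $\delta\in\{0,1/2\}$ we have $|a\cdot\sigma+b\cdot\xi-T+\delta|<H$. This has two consequences.

1. If $\xi$ is not the all-ones vector $\mathbf 1$, then $|F+\delta|<\theta$. If $\xi=\mathbf 1$, then $F+\delta>\theta+2$.
2. $F=0$ exactly when $|\xi|=k$ and $a\cdot\sigma+b\cdot\xi=T$.

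Every $\tau\in\{0,1\}^k$ extends to an input with $|\xi|=k$. So the instance is YES exactly when some $\sigma$ has $F(\sigma,\xi)\ne0$ for all $\xi\ne\mathbf 1$.

The network begins with a register $X=\mathrm{relu}(\sum_j(4H+b_j)\xi_j)$. Put $a_{n+1}=1/2$. For $i=1,\dots,n+1$, place a constant neuron $c_i=\mathrm{relu}(1)$ beside the register, and let the register of the next layer be $\mathrm{relu}(X+a_ic_i)$. The choice of which neurons $c_i$ to keep specifies $\sigma\in\{0,1\}^n$ and $\delta\in\{0,1/2\}$. After the last register come four layers:
$$\begin{aligned}
&p=\mathrm{relu}(X-4Hk-T), && q=\mathrm{relu}(4Hk+T-X);\\
&p'=\mathrm{relu}(p+q), && q'=\mathrm{relu}(p+q-\theta);\\
&v=\mathrm{relu}(p'-\theta q');\\
&t=\mathrm{relu}(2Dv-D+1).
\end{aligned}$$
The neuron $t$ is the source of an AND tail, and the output is $\mathrm{step}(\text{result}-1)$.

Suppose that only neurons $c_i$ are deleted before the tail. Then $p+q=|F+\delta|$. By the first consequence, $v=|F+\delta|$ for $\xi\ne\mathbf 1$. For $\xi=\mathbf 1$ we have $p'=\theta+q'$ with $\theta,q'\ge2$, so $v=t=0$.

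In the whole network $\delta=1/2$. Since $F$ is an integer, $v\ge1/2$ and $t\ge1$ for all $\xi\neq\mathbf 1$. Thus $\mathcal M$ outputs $0$ on $\mathbf 1$ and outputs $1$ elsewhere.

For a YES instance, choose a witness $\sigma$ and $\delta=0$. Then $v\ge1$ and $t\ge D$ for all $\xi\ne\mathbf 1$, while $t=0$ on $\mathbf 1$. The spine suffices.

For a NO instance, take any sufficient subset. It keeps every input, because $\mathcal M$ depends on each of them. It keeps every register, because $\mathcal M$ is not constant. It therefore specifies some $\sigma$ and $\delta$.

Choose $\xi\ne\mathbf 1$ with $F(\sigma,\xi)=0$. Whatever else is deleted, on this input
$$v\le p'\le p+q\le\delta\le1/2 ,$$
so $t\le1$. The output must be $1$, so the body is kept. Apply (3). ■

## §5 Discussion

Bounding the width of a network does little to ease circuit finding in the worst case. A $w$-approximation requires no computation, and improving on it is NP-hard from width three for local queries and from width two for global ones. Among the fourteen parameters of Adolfi et al. (2024), fixed-parameter tractability arises only when the parameters bound the size of the whole network, unless FPT = W[1].

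The local threshold has a geometric explanation. By Lemma 3, only extreme reachable states matter. At width two, a deletion collapses the state onto a line, which creates at most two extreme points. At width three, a deletion can leave the state on a parabola, where exponentially many points can all be extreme.

The results have limits. They concern worst-case networks and make no claim about those produced by training. They also use exact arithmetic: the weights in Theorems 1, 2 and 5 have constant length, but the activations have polynomially many bits. This is unavoidable unless P = NP. If activations are rounded to $B$ bits, dynamic programming over at most $2^{Bw}$ states per layer solves MLSC at width $w$. Numerical precision is therefore a natural parameter to study together with width. Finally, Theorem 3 uses the single output neuron, and we have not classified local queries at width two with several outputs.
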